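# The Least Condition Number of Interior Penalty Terms on Polygons and Polytopes

Claude

*Autonomous unpublished manuscript*

**Summary.** FALK's relaxed interior method replaces a barrier by a concave penalty term which vanishes on the boundary of the feasible set. We determine how much conditioning can be gained by the choice of this term. The term must be twice continuously differentiable with negative definite Hessian. It may depend on the feasible polytope and on the accuracy ε, but not on the linear objective. The least possible worst-case condition number of the Hessian at the minimizing points, before accuracy ε is reached, has exact order log²(1/ε) in the plane and ε⁻² in every higher dimension. The upper bounds hold for all convex bodies, and the lower bounds also cover barriers. On a polygon, no term independent of ε attains O(ε^(−β)) with β < 2.

## 1. Introduction

Interior methods minimize a function $\theta(x,r)=\Phi(x)-r\pi(x)$ for decreasing values of $r$. They are of two kinds, according to the behavior of the concave term $\pi$ at the boundary. In the barrier methods of FIACCO and McCORMICK [3] it tends to $-\infty$. In the relaxed method of FALK [2] it tends to zero, and the solution may be reached at a positive value $r^*$. FALK admits a very wide class of terms, and he suggests in his Section 5 that the subproblems should remain comparatively easy as the solution is approached. We ask how far the best term in this class can justify that expectation, taking the condition number of the Hessian as the measure of difficulty.

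The ill-conditioning of the classical terms was analyzed by LOOTSMA [8], MURRAY [9] and WRIGHT [15]; a survey is given in [4]. RENEGAR [12] and PEÑA [11] bound its growth for self-concordant barriers. These results concern particular terms or classes of terms, and leave open what a term fitted to the feasible set and to the accuracy can do. SAMAKHOANA and GRIMMER [13] optimize over all smoothings of a cone, but their criterion is the largest curvature rather than a ratio of curvatures.

Let $\kappa_K(\varepsilon)$ be the least worst-case condition number with which accuracy $\varepsilon$ can be reached on $K$ for all linear objectives (see Section 2). For every full-dimensional polytope $K\subset\mathbb R^n$ we prove

$$\kappa_K(\varepsilon)\asymp\begin{cases}\log^2(1/\varepsilon),&n=2,\\ \varepsilon^{-2},&n\ge3,\end{cases}\tag{1.1}$$

with constants depending on $K$. FALK's geometric mean gives $O(\varepsilon^{-2})$ on polytopes. It is therefore optimal in order for $n\ge3$, even against terms and barriers designed for the given $\varepsilon$. In the plane it can be improved exponentially.

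The planar construction is a case of a theorem valid in all dimensions. Up to a constant factor and an additive $\log^2(1/\varepsilon)$, one pays only for the ratio of the principal curvatures of a smooth approximation to $K$.

Several tools come from quasiconformal mapping. A bound on the condition number makes the gradient quasiconformal, and such gradients are studied by KOVALEV and MALDONADO [6] and KOVALEV [5]. Our construction starts from the Gaussian extension of KOVALEV and ONNINEN [7]. Their estimates rest on a doubling property of the Hessian, which fails for polygons, and we replace it by a slightly convex choice of the averaging radius. The planar lower bound uses the classical length–area method [1].

Sections 2 and 3 contain the definitions and two lemmas. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses their scope, and Section 7 gives two examples.

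## 2. Definitions and Assumptions

Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body, that is, a compact convex set with interior points. Its diameter is $D$, and $B$ is the unit ball. The ratio of the extreme eigenvalues of a positive definite matrix $A$ is $\operatorname{cond}A$. We put

$$m(c)=\min_{x\in K}c\cdot x,\qquad L=\log(1/\varepsilon).$$

A function $\pi$ on $\operatorname{int}K$ is *admissible* if

a) $\pi$ is $C^2$ and $H=-\nabla^2\pi$ is positive definite, and

b) as $x\to\partial K$, either $\pi(x)\to0$ or $\pi(x)\to-\infty$.

In the first case of b) we call $\pi$ a *relaxed term*, and in the second a *barrier*. FALK writes his term as a function of the constraint values, but his conditions (3.1) concern only the resulting function of $x$. On a polytope there is no distinction, since the constraint values determine $x$.

Let $x$ be an interior point other than the maximizer of $\pi$. It minimizes $c\cdot x-r\pi(x)$ for exactly one unit vector $c$ and one $r>0$, namely $r=1/|\nabla\pi(x)|$ and $c=r\nabla\pi(x)$. The Hessian of this subproblem is $rH(x)$, and the error at $x$ is

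$$\operatorname{gap}(x)=c\cdot x-m(c).$$

The worst condition number met before accuracy $\varepsilon$ is reached is therefore

$$\kappa(\pi,\varepsilon)=\sup\{\operatorname{cond}H(x):\operatorname{gap}(x)\ge\varepsilon\},\tag{2.1}$$

taken to be 1 if the set is empty. We define $\kappa_K(\varepsilon)$ as the infimum of (2.1) over all admissible $\pi$. All our upper bounds are achieved by relaxed terms.

## 3. The General Approach

We parametrize the minimizing points by the value of $\pi$ instead of by $r$. Let $t_-=\inf\pi$ and $t_+=\max\pi$. For $t_-<t\le t_+$ the set $K_t=\{\pi\ge t\}$ is a compact convex subset of $\operatorname{int}K$. For $c\ne0$ let $x(t,c)$ minimize $c\cdot x$ over $K_t$, and put

$$d(t,c)=c\cdot x(t,c)-m(c).$$

The point $x(t_+,c)$ does not depend on $c$. For $t<t_+$ the point $x=x(t,c)$ is determined by

$$\pi(x)=t,\qquad\nabla\pi(x)=\lambda c,\qquad\lambda>0.\tag{3.1}$$

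It is a $C^1$ function of $(t,c)$ by the implicit function theorem, and its gap is $d(t,c)/|c|$.

The function $d$ is nonnegative. It is continuous and strictly increasing in $t$, and tends to zero as $t\downarrow t_-$. It is concave in $c$ on every convex set of objectives having a common minimizer over $K$. Also

$$|d(t,c)-d(t,c')|\le D|c-c'|.\tag{3.2}$$

Indeed, if $z$ minimizes $c\cdot x$ over $K$, then $d(t,c)\le c\cdot(x(t,c')-z)\le d(t,c')+D|c-c'|$.

For a positive definite $A$, multiplying the inequalities $|A\xi|^2\le\lambda_{\max}\,\xi\cdot A\xi$ and $\lambda_{\min}|\xi|^2\le\xi\cdot A\xi$ gives the standard estimate

$$|A\xi|\,|\xi|\le\sqrt{\operatorname{cond}A}\;\xi\cdot A\xi.\tag{3.3}$$

Differentiation of (3.1) shows that $H\,\partial_tx$ is a nonzero multiple of $c$. Hence

$$|\partial_tx|\le\sqrt{\operatorname{cond}H}\;\partial_td/|c|.\tag{3.4}$$

Thus a well conditioned trajectory cannot travel far while its error changes little. All our lower bounds start from this observation.

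**Lemma 1.** *Let $\kappa=\kappa(\pi,\varepsilon)$, $|e|=1$ and $\varphi>0$. Put $c^\pm=c\mp\varphi e$ and suppose $1\le|c^\pm|\le2$. Then for $t_-<t\le t_+$,*

$$\pm\,e\cdot x(t,c^\pm)\ge\frac{m(c)-m(c^\pm)-2\varepsilon}{\varphi}-\sqrt\kappa\,d(t,c^\pm).$$

*Proof.* Since $c\cdot x\ge m(c)$ on $K$, for every $t'$ we have

$$\pm\varphi\,e\cdot x(t',c^\pm)\ge m(c)-m(c^\pm)-d(t',c^\pm).\tag{3.5}$$

If $d(t,c^\pm)\le\varepsilon|c^\pm|$, take $t'=t$. Otherwise choose $t'<t$ with $d(t',c^\pm)=\varepsilon|c^\pm|$. Integration of (3.4) gives $|x(t,c^\pm)-x(t',c^\pm)|\le\sqrt\kappa\,d(t,c^\pm)$, and the assertion follows. ∎

If all points of a segment $[v_-,v_+]$, with $v_+-v_-=\ell e$, minimize $c\cdot x$ over $K$, then

$$m(c)-m(c^\pm)\ge\pm\varphi\,e\cdot v_\pm.\tag{3.6}$$

For the upper bounds it is enough to work on a slightly smaller body, as the next lemma shows.

**Lemma 2.** *Let $0\in\operatorname{int}K$ and $K\subset RB$. Let $p\in C^2(\mathbb R^n)$ have negative definite Hessian, and suppose that $K'=\{p\ge0\}$ satisfies $(1-\delta)K\subset K'\subset\operatorname{int}K$, where $0<\delta<1$. Then there is a relaxed term $\pi$ for $K$ with*

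$$\kappa(\pi,R\delta)\le\max_{K'}\operatorname{cond}(-\nabla^2p).$$

*Proof.* We first obtain one relaxed term from the integral underlying the universal barrier of [10]. With $s_u(x)=u\cdot x-m(u)$, put

$$\pi_0(x)=\Big(\int_{|u|=1}s_u(x)^{-n}\,du\Big)^{-1/n}.$$

Differentiation gives $\xi\cdot\nabla^2\pi_0\,\xi=-(n+1)\pi_0\operatorname{Var}(u\cdot\xi/s_u)$, the variance being taken for the probability measure proportional to $s_u^{-n}du$. This is negative for $\xi\ne0$, since $u\cdot\xi$ takes both signs. If $z\in\partial K$ has an inner unit normal $u_0$, then $s_u(z)\le D|u-u_0|$, so the integral diverges at $z$. By Fatou's lemma, $\pi_0\to0$ at $\partial K$.

Choose constants $A,A'>0$ so that $p_1=p+A\ge2$ on $K$ and $p_2=A'\pi_0\ge p_1+2$ on $K'$. Let $\chi$ be smooth and convex with $\chi(s)=|s|$ for $|s|\ge1$, and set

$$\pi=\tfrac12\big(p_1+p_2-\chi(p_1-p_2)\big).$$

The Hessian of $\pi$ is a convex combination of those of $p_1$ and $p_2$, plus a negative semidefinite matrix. Near $\partial K$ we have $\pi=p_2$, so $\pi$ is a relaxed term.

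Near $K'$ we have $\pi=p_1$, and $\pi\le p_1$ everywhere. Hence $K'=K_A$. An interior point outside $K'$ is of the form $x(t,c)$ with $t<A$ and $|c|=1$. Its gap is less than $d(A,c)\le-\delta m(c)\le R\delta$. ∎

## 4. The Construction of Well Conditioned Terms

The following theorem assumes nothing about the size of the curvatures or about their variation from point to point.

**Theorem 1.** *Let $M$ be a convex body with $B\subset M\subset RB$ and with $C^2$ boundary. Suppose that at each boundary point the principal curvatures are positive, and that the largest is at most $\sigma$ times the smallest. If $L\ge\max(n,8)$, there is a smooth function $p$ on $\mathbb R^n$ with negative definite Hessian such that $M'=\{p\ge0\}$ satisfies*

$$(1-2\varepsilon)M\subset M'\subset\operatorname{int}M,\qquad\operatorname{cond}(-\nabla^2p)\le C(\sigma+L^2)\ \text{ on }M'.$$

*Here $C$ depends only on $n$ and $R$.*

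*Proof.* Throughout the proof, $C$ denotes constants of this kind. Let $\gamma$ be the gauge of $M$. It is convex, has Lipschitz constant at most 1, and is $C^2$ away from 0. Its Hessian is homogeneous of degree $-1$, is locally integrable, and is also its Hessian in the sense of distributions.

Put $k=\Delta\gamma$, and let $P_z$ be the orthogonal projection onto $z^\perp$. Then

$$(C\sigma)^{-1}k(z)|P_z\eta|^2\le\eta\cdot\nabla^2\gamma(z)\eta\le k(z)|\eta|^2.\tag{4.1}$$

Only the first inequality needs an argument, and we may take $z\in\partial M$. The vector $\eta'=\eta-(\nabla\gamma(z)\cdot\eta)z$ is tangent to $\partial M$, and $|P_z\eta|\le|\eta'|\le(1+R)|\eta|$. Since $\nabla^2\gamma(z)z=0$, the middle member of (4.1) is $|\nabla\gamma|$ times the second fundamental form at $\eta'$. It is thus at least $|\nabla\gamma||P_z\eta|^2$ times the smallest curvature, while $k$ is at most $C|\nabla\gamma|$ times the largest.

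*Definition of $p$.* Let $Y$ be a centered Gaussian vector with covariance $I/L$, so that $\mathbb E|Y|\le1$. For $w>0$ put $U(x,w)=\mathbb E\,\gamma(x+wY)$. This function is smooth and convex, with $\gamma\le U\le\gamma+w$ and $|U_x|\le1$. The heat equation and the Lipschitz bound give

$$0\le U_w=\frac wL\,\mathbb E\,k(x+wY)\le1.\tag{4.2}$$

Now define

$$\omega(t)=\tfrac12\big(t+\sqrt{t^2+\varepsilon^2}\big),\qquad w(t)=\tfrac1{40}\,\omega(t)^{1+1/L},$$

$$V(x,t)=\exp\big(L(|x|^2/R^2+8t-2)\big),$$

$$G(x,t)=U(x,w(t))+t+V(x,t).$$

Since $G_t\ge1$, the equation $G(x,p(x))=1$ defines a smooth function $p$ on $\mathbb R^n$, and $M'=\{G(\cdot,0)\le1\}$. We have $G(\cdot,0)>\gamma$ everywhere and $G(\cdot,0)\le\gamma+2\varepsilon$ on $M$. This proves the inclusions.

Fix $x$ and a unit vector $\xi$. Write $t=p(x)$, $\tau=\nabla p(x)\cdot\xi$, $w=w(t)$ and $Z=x+wY$. Differentiating the equation for $p$ twice, we obtain

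$$G_x\cdot\xi+G_t\tau=0,\qquad-G_t\;\xi\cdot\nabla^2p\,\xi=Q:=Q_1+Q_2+Q_3,\tag{4.3}$$

where

$$\begin{aligned}Q_1&=\mathbb E\,\big[(\xi+w'\tau Y)\cdot\nabla^2\gamma(Z)(\xi+w'\tau Y)\big],\\ Q_2&=L^{-1}ww''\,\tau^2\,\mathbb E\,k(Z),\\ Q_3&=V\big(2L/R^2+L^2(2x\cdot\xi/R^2+8\tau)^2\big).\end{aligned}$$

The first two terms are nonnegative and the third is positive. Hence $\nabla^2p$ is negative definite.

*Upper estimate of $Q$.* Let $x\in M'$. Then $t\ge0$, and $V<1$ forces $t<1/4$. In this range

$$\varepsilon/2\le\omega\le1,\qquad\tfrac12\le\omega'\le1,\qquad0\le\omega\omega''\le\tfrac12,\qquad\tfrac16\le\omega^{1/L}\le1.$$

Since $ww''=40^{-2}(1+1/L)\,\omega^{2/L}(\omega'^2/L+\omega\omega'')$, it follows that

$$\varepsilon/C\le w\le\tfrac1{40},\qquad0<w'\le1,\qquad(CL)^{-1}\le ww''\le C.\tag{4.4}$$

Moreover $V\ge\varepsilon^2$, and

$$|G_x|\le1+2LV,\qquad1+8LV\le G_t\le2+8LV.\tag{4.5}$$

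In particular $|\tau|\le1$.

Put $T=\mathbb E[k(Z);\,|Y|\le6]$. The density of $Y$ is $2^{n/2}e^{-L|y|^2/4}$ times that of $\sqrt2\,Y$. For $|y|>6$ we have $(1+|y|^2)e^{-L|y|^2/4}\le e^{-L|y|^2/8}\le\varepsilon^4$. Applying (4.2) with $\sqrt2\,w$ in place of $w$, we find

$$\mathbb E\big[k(Z)(1+|Y|^2);\,|Y|>6\big]\le C\varepsilon^4L/w\le C\varepsilon^2\le CV.$$

Together with (4.1) and (4.4), this gives

$$Q\le C(T+L^2V).\tag{4.6}$$

*Lower estimate of $Q$.* Neither $T+L^2V$ nor $G_t$ depends on $\xi$. The theorem will therefore follow from (4.6) and

$$T+L^2V\le C(\sigma+L^2)\,Q.\tag{4.7}$$

Clearly $L^2V\le CLQ_3$, so it remains to estimate $T$.

Suppose first that $LV\ge1$. Then $8t\ge1-(\log L)/L\ge1/2$, so that $w\ge1/C$. By (4.2), $T\le CL\le CL^2V$, and (4.7) holds.

Suppose next that $LV<1$. Then $U=1-t-V\ge1/2$, and by convexity

$$|x|\ge U_x\cdot x\ge U(x,w)-U(0,w)\ge\tfrac12-\tfrac1{40}.$$

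Let $z=x+wy$ with $|y|\le6$. Since $|z-x|\le6/40$, we have $U_x\cdot z\ge1/4$ and $x\cdot z\ge0$. As $V_x$ is a positive multiple of $x$, it follows that $G_x\cdot z\ge1/4$. Also $|z|\le R+1$, and (4.5) gives $|G_x|\le3$ and $G_t\le10$.

Write $\xi=P_z\xi+\mu z/|z|$. The first equation in (4.3) now yields

$$\frac{|\mu|}{4(R+1)}\le3|P_z\xi|+10|\tau|.$$

Consequently

$$1=|\xi|^2\le C\big(|P_z(\xi+w'\tau y)|^2+\tau^2\big).$$

Multiply by $k(z)$ and integrate over $|y|\le6$ with respect to the law of $Y$. By (4.1) and the last inequality of (4.4),

$$T\le C\sigma Q_1+CT\tau^2\le C\sigma Q_1+CL^2Q_2.$$

This proves (4.7). ∎

A translation and a dilation of $K$ change $\varepsilon$ only by a fixed factor, so we may assume $2B\subset K\subset RB$. Let $\sigma_K(\varepsilon)$ be the infimum of the curvature ratios $\sigma$ of the bodies $M$ as in Theorem 1 with $(1-\varepsilon)K\subset M\subset K$. Such bodies exist, because smooth bodies of positive curvature are dense in the Hausdorff metric [14, Section 3.4]. Theorem 1 and Lemma 2, with $\delta=3\varepsilon$, give the following.

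**Corollary.** *If $2B\subset K\subset RB$ and $L\ge\max(n,8)$, then*

$$\kappa_K(3R\varepsilon)\le C(n,R)\big(\sigma_K(\varepsilon)+\log^2(1/\varepsilon)\big).$$

We can now state bounds which require no regularity of $K$.

**Theorem 2.** *For every convex body, $\kappa_K(\varepsilon)=O(\varepsilon^{-2})$. If $n=2$, then $\kappa_K(\varepsilon)=O(\log^2(1/\varepsilon))$.*

*Proof.* A plane curve has only one principal curvature, so $\sigma_K=1$ when $n=2$ and the corollary applies.

For general $n$, let $\gamma$ be the gauge of $K$. Convolve it with a standard even mollifier supported in $\varepsilon B$. The result $\gamma_\varepsilon$ satisfies $\gamma\le\gamma_\varepsilon\le\gamma+\varepsilon$ and $0\preceq\nabla^2\gamma_\varepsilon\preceq(C/\varepsilon)I$. Apply Lemma 2 to $p=1-\gamma_\varepsilon-\varepsilon|x|^2/R^2$, with $\delta=2\varepsilon$. ∎

## 5. The Lower Bounds

We first show that on a polygon the term has to depend on $\varepsilon$ for such a gain to be possible.

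**Theorem 3.** *If $\partial K$ contains a segment, then every admissible $\pi$ satisfies*

$$\int_0^1\sqrt{\kappa(\pi,\varepsilon)}\,d\varepsilon=\infty.$$

*In particular, $\kappa(\pi,\varepsilon)$ is not $O(\varepsilon^{-\beta})$ for any $\beta<2$.*

*Proof.* Let the segment have length $\ell$ and direction $e$, and let $c$ be a unit objective minimized on it. Suppose that $\Lambda(s)=\int_0^s\sqrt{\kappa(\pi,\varepsilon)}\,d\varepsilon$ is finite. Put $c^\pm=c\mp\varphi e$, so that $|c^\pm|\ge1$. For $t'<t<t_+$, (3.2) and (3.4) give

$$|x(t,c^\pm)-x(t',c^\pm)|\le\Lambda(d(t,c)+D\varphi).$$

Let $t'\downarrow t_-$ in (3.5) and use (3.6). We obtain

$$e\cdot\big(x(t,c^+)-x(t,c^-)\big)\ge\ell-2\Lambda(d(t,c)+D\varphi).$$

As $\varphi\to0$ the left side tends to zero, so $\ell\le2\Lambda(d(t,c))$. This is false for $t$ near $t_-$. ∎

The remaining bounds are uniform in $\pi$, and so apply to terms fitted to $\varepsilon$. The first is a criterion in terms of the function $m$. It needs three orthogonal directions.

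**Theorem 4.** *Let $c_0,b,e$ be orthonormal and put $c(s,u)=c_0+sb+ue$. Let $0<\alpha,\varphi\le1$ and $N\ge1$. Suppose that*

*a) $m(c(s,u))$ is within $N\varepsilon$ of an affine function of $(s,u)$ for $|s|\le2\alpha$, $|u|\le2\varphi$;*

*b) $2m(c(s,0))-m(c(s,\varphi))-m(c(s,-\varphi))\ge6\varepsilon$ for $|s|\le\alpha$.*

*Then every admissible $\pi$ satisfies*

$$\kappa(\pi,\varepsilon)\ge\Big(\frac{\alpha}{30N\varphi}\Big)^2.$$

*Proof.* Write $\kappa=\kappa(\pi,\varepsilon)$. We may assume $30N\varphi\sqrt\kappa\le1$. Let $W$ be the rectangle $|s|\le\alpha$, $|u|\le\varphi$; on it $1\le|c(s,u)|\le2$. Choose an affine function $A$ with $A\le m(c(s,u))\le A+2N\varepsilon$ on $2W$, and choose $t$ so that

$$d(t,c_0)=\min\{8N\varepsilon,\ d(t_+,c_0)\}.$$

The function

$$F(s,u)=\min_{x\in K_t}c(s,u)\cdot x-A(s,u)$$

is concave. On $2W$ it is nonnegative and satisfies $F-2N\varepsilon\le d(t,c(s,u))\le F$. Concavity and nonnegativity imply

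$$\tfrac12F(0,0)\le F\le\tfrac32F(0,0)\le15N\varepsilon\quad\text{on }W.\tag{5.1}$$

Adding the two inequalities of Lemma 1 and using b), we find for $|s|\le\alpha$ that

$$e\cdot\big(x(t,c(s,-\varphi))-x(t,c(s,\varphi))\big)\ge\frac{2\varepsilon}\varphi-30N\varepsilon\sqrt\kappa\ge\frac\varepsilon\varphi.\tag{5.2}$$

These two points are distinct, so $t<t_+$. Hence $F(0,0)\ge8N\varepsilon$, and (5.1) gives $d(t,c(s,u))\ge2N\varepsilon$ on $W$. Thus $\operatorname{cond}H\le\kappa$ at every point $x(t,c(s,u))$ with $(s,u)\in W$.

The gradient in $c$ of $\min_{K_t}c\cdot x$ is $x(t,c)$, so $F$ is $C^2$. Let $P$ be the orthogonal projection onto $c^\perp$, and let $H_c$ be $PHP$ restricted to $c^\perp$. By (3.1), the derivative of $x(t,\cdot)$ in a direction $\eta$ is $-\lambda H_c^{-1}P\eta$. Therefore

$$-F_{uu}=\lambda\,Pe\cdot H_c^{-1}Pe,\qquad-F_{ss}=\lambda\,Pb\cdot H_c^{-1}Pb.$$

On $W$ we have $\operatorname{cond}H_c\le\kappa$, $|Pe|\le1$ and $|Pb|^2\ge1/2$. It follows that

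$$-F_{uu}\le2\kappa\,(-F_{ss})\quad\text{on }W.\tag{5.3}$$

By (5.2), $\int_{-\varphi}^{\varphi}(-F_{uu})\,du\ge\varepsilon/\varphi$. By concavity,

$$-F_s(\alpha,u)\le\frac{F(\alpha,u)-F(2\alpha,u)}\alpha\le\frac{15N\varepsilon}\alpha,$$

and the same bound holds for $F_s(-\alpha,u)$. Hence $\int_{-\alpha}^{\alpha}(-F_{ss})\,ds\le30N\varepsilon/\alpha$. Integration of (5.3) over $W$ now gives

$$2\alpha\varepsilon/\varphi\le120\,\kappa N\varphi\varepsilon/\alpha.$$

Thus $\kappa\ge\alpha^2/(60N\varphi^2)$, which implies the assertion. ∎

**Corollary.** *If $K$ is a polytope and $n\ge3$, there is an $a>0$ such that $\kappa_K(\varepsilon)\ge a\varepsilon^{-2}$ for all small $\varepsilon$.*

*Proof.* Take an edge $[v_-,v_+]$ of length $\ell$ and direction $e$. The objectives minimized on the whole edge form a cone of dimension $n-1\ge2$ in $e^\perp$. We can therefore choose $c_0$, $b$ and $\alpha$ so that this cone contains $c(s,0)$ for $|s|\le2\alpha$.

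Put $\varphi=6\varepsilon/\ell$. Condition b) follows from (3.6). Condition a) holds with $N=12D/\ell$, because $|m(c(s,u))-c(s,u)\cdot v_-|\le D|u|$. ∎

In the plane this obstruction is absent, but a logarithmic one remains.

**Theorem 5.** *If $K$ is a polygon, there is an $a>0$ such that $\kappa_K(\varepsilon)\ge a\log^2(1/\varepsilon)$ for all small $\varepsilon$.*

*Proof.* Let $\pi$ be admissible and $\kappa=\kappa(\pi,\varepsilon)$. We may assume $\kappa\le L^2$. The constants below, and the required smallness of $\varepsilon$, depend only on $K$.

Take an edge $[0,\ell e]$ with inner unit normal $\nu$. Fix $\alpha\in(0,1]$ so that $\nu+ue$ is minimized at $0$ for $0\le u\le2\alpha$, and at $\ell e$ for $-2\alpha\le u\le0$. Put $\varphi=\sqrt\varepsilon$, and choose $t$ with

$$d(t,\nu)=\min\{\sqrt\varepsilon,\ d(t_+,\nu)\}.$$

By Lemma 1, (3.2) and (3.6), the points $z_\pm=x(t,\nu\mp\varphi e)$ satisfy

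$$e\cdot z_-\le CL\sqrt\varepsilon,\qquad e\cdot z_+\ge\ell-CL\sqrt\varepsilon.\tag{5.4}$$

They are distinct, so $t<t_+$ and $d(t,\nu)=\sqrt\varepsilon$.

The function $u\mapsto d(t,\nu+ue)$ is nonnegative and is concave on each of $[-2\alpha,0]$ and $[0,2\alpha]$. It is therefore at least $\sqrt\varepsilon/2$ on $[-\alpha,\alpha]$. Since $d$ increases with $t$, we conclude that

$$\operatorname{cond}H(x)\le\kappa\quad\text{if }x\in K_t,\ \ \nabla\pi(x)=\lambda(\nu+ue),\ \ \lambda>0,\ \ |u|\le\alpha.\tag{5.5}$$

Consider the arc $x(u)=x(t,\nu+ue)$, $|u|\le\varphi$, which joins $z_+$ to $z_-$. Put $y(u)=\nabla\pi(x(u))=\lambda(u)(\nu+ue)$. After multiplying $\pi$ and $t$ by a positive constant, we may assume $y(0)=\nu$. We have $y'=-Hx'$ and $(\nu+ue)\cdot x'=0$, so that $x'\cdot Hx'=-\lambda\,e\cdot x'$. By (3.3) and (5.5), $|y'|\le\sqrt\kappa\,\lambda\le L|y|$. Gronwall's inequality gives

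$$|\nabla\pi-\nu|\le\rho_0:=2L\sqrt\varepsilon\quad\text{on the arc.}\tag{5.6}$$

Put $c=\nu+\alpha e$. By (5.4),

$$c\cdot z_-=d(t,\nu+\varphi e)+(\alpha-\varphi)\,e\cdot z_-\le s_0:=CL\sqrt\varepsilon,\qquad c\cdot z_+\ge s_1:=\alpha\ell/2.$$

Hence the arc meets each chord $J_s=\{x\in\operatorname{int}K:c\cdot x=s\}$ with $s_0<s<s_1$. The inequalities $\nu\cdot x\ge0$ and $(\nu+2\alpha e)\cdot x\ge0$ hold on $K$. They give $|e\cdot x|\le s/\alpha$ on $J_s$, so $J_s$ has length at most $3s/\alpha$.

Move along $J_s$ from a point of the arc to the point where $\pi$ is largest on $J_s$. This segment lies in $K_t$. At its end $\nabla\pi$ is a multiple of $c$, so that $|\nabla\pi-\nu|>\rho_1:=\alpha/2$. Define

$$\Omega=\{x\in K_t:\rho_0<|\nabla\pi(x)-\nu|<\rho_1\}.$$

In view of (5.6), the variation of $\log|\nabla\pi-\nu|$ along the segment gives

$$\log\frac{\rho_1}{\rho_0}\le\int_{J_s\cap\Omega}\frac{\|H\|}{|\nabla\pi-\nu|}\,dl.$$

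Every point of $\Omega$ satisfies the hypothesis of (5.5), so $\|H\|^2\le\kappa\det H$ there. By the Schwarz inequality,

$$\log^2\frac{\rho_1}{\rho_0}\le\frac{3s\kappa}\alpha\int_{J_s\cap\Omega}\frac{\det H}{|\nabla\pi-\nu|^2}\,dl.$$

Divide by $s$ and integrate from $s_0$ to $s_1$, using $ds\,dl=|c|\,dx$. The map $\nabla\pi$ is injective, so a change of variables yields

$$\log^2\frac{\rho_1}{\rho_0}\,\log\frac{s_1}{s_0}\le C\kappa\int_{\rho_0<|y-\nu|<\rho_1}\frac{dy}{|y-\nu|^2}\le C'\kappa\log\frac{\rho_1}{\rho_0}.$$

Both logarithms on the left exceed $L/3$ for small $\varepsilon$. Therefore $\kappa\ge L^2/(9C')$. ∎

Theorem 2, the corollary to Theorem 4, and Theorem 5 together establish (1.1).

## 6. Some Computational Considerations

For polytopes with $n\ge3$, the optimal order is already attained by FALK's geometric mean. Let $K=\{x:g_i(x)\ge0\text{ for all }i\}$, where the $g_i$ are affine with gradients $a_i\ne0$. Let $\pi=\prod g_i^{\beta_i}$, with positive weights of sum 1.

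At a point with $\operatorname{gap}(x)\ge\varepsilon$, concavity gives $\mu:=\pi/|\nabla\pi|\ge\varepsilon$. The associated unit objective is $c=\mu\sum\beta_ia_i/g_i(x)$. For a fixed interior point $\bar x$,

$$\mu\sum\beta_i\frac{g_i(\bar x)}{g_i(x)}=\mu+c\cdot(\bar x-x)\le\mu+D.$$

Hence $g_i(x)\ge\varepsilon/C$ for every $i$. Now $\xi\cdot H\xi=\pi\operatorname{Var}(a_i\cdot\xi/g_i)$, the variance being taken with weights $\beta_i$. For $|\xi|=1$ this variance is at most $C\varepsilon^{-2}$. It is at least $1/C$, because the $g_i$ are bounded on $K$ and, $K$ being compact, the numbers $a_i\cdot\xi$ include one above $1/C$ and one below $-1/C$. Thus $\kappa(\pi,\varepsilon)=O(\varepsilon^{-2})$.

The upper bounds extend to nonlinear objectives. Let $\Phi$ be $C^2$, with positive definite Hessian of condition number at most $\kappa_\Phi$ at each point. Let $X$ be an interior minimizer of $\theta(\cdot,r)$ with $\nabla\Phi(X)\ne0$. Since $\nabla\Phi(X)=r\nabla\pi(X)$, convexity gives

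$$\Phi(X)-\min_K\Phi\le|\nabla\Phi(X)|\operatorname{gap}(X).$$

As long as the error is at least $\varepsilon|\nabla\Phi(X)|$, the Hessian $\nabla^2\Phi+rH$ therefore has condition number at most $\max\{\kappa_\Phi,\kappa(\pi,\varepsilon)\}$.

These results have three limitations. The lower bounds concern the worst linear objective, and a particular objective may behave better. The condition number is taken at a single point, and the scale of the Hessian may vary greatly between points, so no iteration bound is asserted. Finally, evaluating the term of Theorem 1 requires Gaussian integrals and the solution of a scalar equation, and we make no claim about its practical efficiency.

## 7. Examples

*Example 1.* The problem solved in [2, Section 6] has

$$\Phi=(x_1-1)^2+(x_2-2)^2,\qquad g_1=x_1-x_2^2,\qquad g_2=2-x_1-x_2,\qquad\pi=\sqrt{g_1g_2}.$$

At the minimizer $X(r)$, $r>r^*$, we have $\nabla\Phi=\lambda_1\nabla g_1+\lambda_2\nabla g_2$ with $\lambda_i=r\pi/(2g_i)$, and

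$$\nabla^2\theta=\begin{pmatrix}2&0\\0&2+2\lambda_1\end{pmatrix}+\frac{vv^T}{r\pi},\qquad v=\lambda_1\nabla g_1-\lambda_2\nabla g_2.$$

As $r\downarrow r^*$, the point $X(r)$ tends to $(1,1)$ by [2, Theorem 5]. Hence $\lambda_i\to2/3$ and $v\to\frac23(2,-1)$. The error $\delta=\Phi(X(r))-1$ is asymptotic to $\lambda_1g_1+\lambda_2g_2=r\pi$.

The large eigenvalue is thus asymptotic to $20/(9\delta)$, and the small one tends to $46/15$. The condition number grows like $50/(69\delta)$. By Theorem 2 and Section 6, a term fitted to $\varepsilon$ keeps it at $O(\log^2(1/\varepsilon))$ until $\delta\le\varepsilon$.

*Example 2.* Let $K$ be the unit ball of the norm $\|\cdot\|_q$, where $1<q<\infty$ and $q\ne2$. In the plane, Theorem 2 gives $O(\log^2(1/\varepsilon))$. For $n\ge3$ we show that

$$\kappa_K(\varepsilon)\asymp\varepsilon^{-|1-2/q|}.$$

For the upper bound, fix a $C^2$ function $\psi$ with $\psi''>0$ and $\psi(s)=|s|^q$ for $|s|\ge1$. For a large constant $A$, the function

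$$p(x)=1-A\varepsilon-\varepsilon\sum_i\psi(\varepsilon^{-1/q}x_i)$$

satisfies the hypotheses of Lemma 2 with $\delta=2A\varepsilon$. The matrix $-\nabla^2p$ is diagonal, with entries comparable to $(\varepsilon^{1/q}+|x_i|)^{q-2}$. Their ratios on $K$ are $O(\varepsilon^{-|1-2/q|})$.

For the lower bound, we have $m(c)=-\|c\|_{q'}$, where $1/q+1/q'=1$. Consider

$$c=2^{-1/2}(1+\xi,\,1-\xi,\,0,\dots,0)+\zeta\,(0,0,1,0,\dots,0).$$

The norm $\|c\|_{q'}$ is even in $\xi$ and in $\zeta$. Near the origin, its increment from $0$ to $\xi$ is comparable to $\xi^2$, and its increment from $0$ to $\zeta$ is comparable to $|\zeta|^{q'}$, each uniformly in the other variable.

For a large constant $A$, the hypotheses of Theorem 4 therefore hold on the rectangle with half-sides $(A\varepsilon)^{1/2}$ and $(A\varepsilon)^{1/q'}$, with $N$ independent of $\varepsilon$. Taking the shorter half-side as $\varphi$ gives $(\alpha/\varphi)^2\asymp\varepsilon^{-|1-2/q|}$, as required.
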